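# The Exponent of Sharp Adaptation over Block-Symmetric Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close one estimator can come to the exact minimax risk, simultaneously over all solid orthosymmetric sets that are invariant under permutations within wavelet resolution levels. The model is Gaussian white noise with squared error loss, and the family contains every Besov sequence ball. Among sets whose minimax risk is at least $N$ times the noise variance, the smallest attainable worst-case ratio to the minimax risk exceeds 1 by $N^{-2/5}$, up to logarithmic factors. The lower bound applies to all estimators and already holds for convex sets. If the logarithm of the $k$th block size is of order $k^\gamma$, $0<\gamma\le1$, the exponent is $2\gamma/(2+3\gamma)$. For blocks of size $k^\beta$ uniform sharp adaptation fails, and the best limiting ratio is $1+1/\beta$.

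**Keywords:** Adaptive estimation; Besov space; Empirical Bayes; Lower bound; Minimax; Sparsity; Wavelets.

**AMS Subject Classification:** Primary: 62C20; Secondary: 62C12, 62G05.

## 1 Introduction

An estimator is sharp adaptive over a family of parameter sets if its maximum risk on each set is asymptotically the minimax risk. Cai, Low and Zhao (2009) proved this for a blockwise James-Stein estimator over Sobolev balls, uniformly for smoothness and radius in compact ranges. On Besov balls with $p,q\ge2$ they obtained the factor 1.25 in place of 1. The present paper asks how small the factor can be if it must hold uniformly over all sets that share the symmetries of Besov balls.

We call such sets block-symmetric. They need not be convex or have any polynomial decay. Over those whose minimax risk is at least $N$ times the noise variance, the best factor lies between
$$1+cN^{-2/5}\qquad\text{and}\qquad 1+N^{-2/5}(\log N)^C$$
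for large $N$. We also find the exponent for more slowly growing blocks, and the exact limiting factor for blocks of polynomial size.

The exponent has a simple origin. A level with $m$ coefficients can contain about $(\log m)^{1/2}$ spikes just below the detection threshold without revealing them. They contribute $(\log m)^{3/2}$ to the minimax risk, and not knowing whether they are present costs $(\log m)^{1/2}$. Over $J$ levels these amounts add up to $J^{5/2}$ and $J^{3/2}$. Most of the work lies in showing that no other configuration is appreciably worse.

Sharp adaptation goes back to Efromovich and Pinsker (1984); see also Cavalier and Tsybakov (2001). The closest earlier work is Zhang (2005). His levelwise empirical Bayes estimator is exactly adaptive over Besov balls and larger collections, so it already removes the constant 1.25 on each fixed ball. His remainder bounds depend on the parameters of the ball, and his procedure reverts to a fixed threshold on very sparse levels, where our exponent is decided.

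For a single block, Jiang and Zhang (2009) attain the best separable risk when it is of larger order than $(\log m)^5$, under a condition on the size of the means. First-order adaptive minimaxity over sparse $\ell_p$ balls is proved in Abramovich, Benjamini, Donoho and Johnstone (2006) and Jiang and Zhang (2013). Neykov (2026) obtains near-optimal rates over symmetric norm balls. Polyanskiy and Wu (2021) give lower bounds for regret against an oracle, a different benchmark from the minimax risk. We know of no earlier determination of the uniform rate studied here.

Our bounds differ by a power of $\log N$. The lower bound concerns the whole family of block-symmetric sets, not Besov balls alone. The estimator depends on $N$, and it is built to show what is attainable rather than for practical use.

## 2 The estimator

We use the sequence form of the white noise model,
$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),$$
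with risk $R(\theta,\hat\theta)=E\|\hat\theta-\theta\|^2$ and minimax risk $R_*(\Theta)$. The indices are divided into blocks of sizes $m_1,m_2,\dots$, and $\theta_{(k)}$ is the part of $\theta$ in block $k$. Except in Section 6 we assume
$$c_1k^\gamma\le\log(1+m_k)\le c_2k^\gamma,\qquad 0<\gamma\le1,\quad c_1>0.\tag{1}$$
Wavelet levels have $\gamma=1$. Blocks of length about $i/\log i$ near index $i$ have $\gamma=1/2$.

For $a\in\mathbb R^m$, let $S(a)$ consist of the vectors obtained by permuting the coordinates of $a$ and multiplying each by a number in $[-1,1]$. A set $\Theta$ of square summable sequences is *block-symmetric* if $\prod_kS(\theta_{(k)})\subset\Theta$ for every $\theta\in\Theta$. Our object is
$$\kappa(N)=\inf_{\hat\theta}\ \sup_{\Theta}\ \frac{\sup_{\theta\in\Theta}R(\theta,\hat\theta)}{R_*(\Theta)},\tag{2}$$
where $\Theta$ ranges over block-symmetric sets with $N\le nR_*(\Theta)<\infty$. By scaling, $\kappa(N)$ does not depend on $n$, and we take $n=1$.

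Constants $c,C$ depend only on those in (1). We write $\phi,\Phi,\bar\Phi$ for the standard normal density, distribution function and upper tail. For a univariate rule $\delta$ put
$$Q(v,\delta)=E(\delta(v+z)-v)^2,\qquad \bar Q(u,\delta)=\sup_{|v|\le u}Q(v,\delta).$$

Let $r(a)=R_*(S(a))$, and let $\rho(u)$ be the minimax risk for one mean in $[-u,u]$. The van Trees inequality gives $\rho(u)\ge u^2/(u^2+\pi^2)$. Minimax risks add over products of compact sets, as products of least favourable priors show. Hence, for $\theta$ in a block-symmetric $\Theta$,
$$R_*(\Theta)\ge\sum_kr(\theta_{(k)}),\qquad r(a)\ge c\sum_i(a_i^2\wedge1).\tag{3}$$

We combine estimators with the following standard device.

**Lemma 1** *Let $\hat\theta_1,\dots,\hat\theta_J$ be estimators on $\mathbb R^m$, let $w_j>0$ sum to one, and let $0<\epsilon\le1$. There is an estimator such that, with $\theta'=\theta/\sqrt{1+\epsilon}$,*
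$$R(\theta,\hat\theta)\le\min_j\{(1+\epsilon)R(\theta',\hat\theta_j)+8\epsilon^{-1}\log(1/w_j)\}.$$

*Proof:* Following Nemirovski (2000), take an independent standard normal vector $\xi$ and form $y'=y+\sqrt\epsilon\,\xi$ and $y''=y-\xi/\sqrt\epsilon$. These are independent, with variances $1+\epsilon$ and $\sigma^2=1+1/\epsilon$. Average the vectors $\mu_j=\sqrt{1+\epsilon}\,\hat\theta_j(y'/\sqrt{1+\epsilon})$ with weights proportional to $w_j\exp\{-\|y''-\mu_j\|^2/(4\sigma^2)\}$. For fixed $\mu_j$ this average has risk at most $\min_j\{\|\mu_j-\theta\|^2+4\sigma^2\log(1/w_j)\}$ (Leung and Barron (2006); Dalalyan and Tsybakov (2008)). ∎

Note that $r(\theta')\le r(\theta)$. Auxiliary randomness can always be averaged out without increasing the risk.

Fix a small $\epsilon>0$. The estimator $\tilde\theta_\epsilon$ acts separately on each block. On a block of size $m$, with $L=\log m$, it is built in three steps.

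1. *A general estimator.* Put $H=\log(m/\epsilon)$ and $A=\sqrt{H/\epsilon}$. Let $\mu$ be the measure with density $A^{-3}$ on $[-3A,3A]$. For a measure $G$ of mass $m$ on that interval, the Bayes rule for $G+\mu$ is $d_G(x)=x+\psi_G(x)$, where $\psi_G=f'/f$ and $f=(G+\mu)*\phi$. Define
$$\delta_G(x)=x+\chi(x)\psi_G(x),\qquad \chi(x)=\cos^2\Big(\frac\pi2\min\{1,(|x|/A-1)_+\}\Big).$$
Take a smallest subfamily approximating every $\delta_G$ uniformly within $1/m$. Apply its members coordinatewise and combine them by Lemma 1 with equal weights. Call the result $\hat\theta^D$.

2. *An estimator for sparse blocks.* This is used only if $L>L_0=\log^{14}(1/\epsilon)$. Put
$$\ell=\frac4\gamma\log\frac L\epsilon,\quad t_0=\sqrt{2L-64\ell},\quad t=\sqrt{2L+2\ell},\quad\mathcal I=(t_0,t+\ell].$$
If $\ell^2\le\epsilon L$, let $\hat\theta^S$ be hard thresholding at $t$. Otherwise a rule is selected from the class $\mathcal D$ of odd rules $\delta(x)=x+\psi(x)$ satisfying
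$$\delta=0\text{ on }[0,t_0],\quad 0\le\delta(x)\le x\text{ on }(t_0,t],\quad-\ell\le\psi\le0\text{ on }(t,t+\ell],\quad\psi=0\text{ beyond}.$$
Let $\varphi_0,\dots,\varphi_d$, with $d=\lceil\ell\rceil$, be the orthonormal Legendre polynomials on $[0,1]$. For $x\in\mathcal I$, $\bar x=x\vee t$ and $\nu=0,1$, put
$$K_\nu(x,u)=\sum_{j=0}^d\varphi_j^{(\nu)}(x-\bar x)\,\varphi_j(u-\bar x)\,1\{0<u-\bar x\le1\}.$$
Assign the indices to $J_1$ or $J_2$ by independent fair coins. With $f_v(x)=\phi(x-v)+\phi(x+v)$, set
$$\hat F_\nu(x)=\frac m2f_0^{(\nu)}(x)+\sum_{i\in J_1}\Big\{K_\nu(x,|y_i|)-\int K_\nu(x,u)f_0(u)\,du\Big\}.$$
Choose the rule in $\mathcal D$ that minimizes $\psi^2\hat F_0-2\psi\hat F_1$ at each point of $\mathcal I$, and apply it on $J_2$. Repeat with the halves exchanged. This defines $\hat\theta^S$.

3. *Combination.* If $L\le L_0$, use $\hat\theta^D$. Otherwise combine $\hat\theta^D$ and $\hat\theta^S$ by Lemma 1, giving $\hat\theta^D$ the weight $\epsilon L^{-2/\gamma}$.

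## 3 A lower bound for sharp adaptivity

**Theorem 1** *Under (1), for all large $N$,*
$$\kappa(N)\ge1+cN^{-2\gamma/(2+3\gamma)}.$$
*The bound still holds if (2) is restricted to compact convex sets with $N\le R_*(\Theta)\le CN$.*

We first treat one block. Priors with spikes just below the threshold are familiar from Donoho and Johnstone (1994). Here their risk is needed to within a constant per spike.

**Lemma 2** *There is an absolute constant $\Lambda$ with the following property. For all large $m$ there are a set $T=\{\theta\in\mathbb R^m:\|\theta\|_\infty\le u,\ \|\theta\|_1\le su\}$ with $R_*(T)\le CL^{3/2}$ and a prior $\Pi$ on $T$ such that every estimator satisfies*
$$\Lambda R(0,\hat\theta)+\int R(\theta,\hat\theta)\,d\Pi\ge R_*(T)+\tfrac12\sqrt L.\tag{4}$$

*Proof:* Let $s=\lfloor\sqrt L\rfloor$ and $M=\lfloor m/s\rfloor$. Define $u,x>0$ and $\tau$ by
$$u\phi(x)=1/2,\qquad ux+u^2/2=\log M,\qquad\tau=u+x.$$
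Then $u\sim\sqrt{2L}$, $x\sim\sqrt{\log L}$, $\phi(\tau)=\phi(x)/M$ and $\bar\Phi(x)=o(1/u)$.

At a mean $v\in[0,u]$, hard thresholding at $\tau$ has risk at most
$$v^2\Phi(\tau-v)+\int_{\tau-v}^\tau z^2\phi(z)\,dz+E[z^2;|z|>\tau].$$
The function $v\Phi(\tau-v)$ has derivative at least $\Phi(x)-1/2>0$, so the first term is at most $vu\Phi(x)$. The second is at most $2v/u$, as one sees by treating $v\le u/2$ and $v>u/2$ separately. The third is at most $C\tau\phi(\tau)\le Cs/m$. Thus
$$R_*(T)\le s\{u^2\Phi(x)+C\}.\tag{5}$$

Take $s$ disjoint groups of $M$ coordinates. Under $\Pi$, independently in each group, one uniformly chosen coordinate equals $u$. All other coordinates are zero. The likelihood ratio of group $g$ against $\theta=0$ is $W_g=\sum_{i\in g}e_i$, where $e_i=e^{u(y_i-\tau)}$. Under $\theta=0$,
$$ME[e_i;e_i\le1]=\Phi(x),\qquad ME[e_i;e_i>1]=\bar\Phi(x),$$
$$ME[e_i^2;e_i\le1]=\int_{-\infty}^xe^{u(z-x)}\phi(z)\,dz\le\frac{\phi(x)}{u-x}\le u^{-2}.\tag{6}$$
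Splitting $W_g$ according to whether $e_i\le1$ gives
$$E_0(\sqrt{W_g}-1)^2\le2\{u^{-2}+\bar\Phi(x)^2+\bar\Phi(x)\}=o(1/s).$$
The two laws of the data therefore merge in Hellinger distance. In particular $U=\prod_{g\ge2}W_g$ satisfies $P_\Pi(U>2)\to0$.

The left side of (4) is minimized by the Bayes rule for $\Pi$ plus a mass $\Lambda$ at zero. Its minimum is $su^2(1-E_\Pi q)$, where
$$q=\frac{e_I}{e_I+V+\Lambda/U}.$$
Here $I$ is the position of the spike in group 1, $V=W_1-e_I$ and $e_I=e^{u(z-x)}$. The variables $e_I,V,U$ are independent. By (6) and Chebyshev's inequality, $P(V<1/2)\le C/u^2$.

Let $\zeta$ be standard logistic. For fixed $b>0$,
$$u^2E\frac{e_I}{e_I+b}=u^2E\,\bar\Phi\Big(x+\frac{\zeta+\log b}u\Big)=u^2\bar\Phi(x)-\tfrac12\log b+o(1).$$
The Taylor remainder vanishes by dominated convergence, since $\phi'$ is bounded and tends to zero at infinity. Use this with $b=\Lambda/2$ when $U\le2$, and with $b=1/2$ when $U>2$ and $V\ge1/2$. It follows that the left side of (4) is at least
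$$s\{u^2\Phi(x)+\tfrac12\log(\Lambda/2)-C-o(1)\},$$
with $C$ independent of $\Lambda$. Choose $\Lambda$ large and compare with (5). ∎

*Proof of Theorem 1:* Let $K=\lceil N^{2/(2+3\gamma)}\rceil$. For $K<k\le2K$ take $T_k,\Pi_k$ from Lemma 2, and independent $\omega_k\in\{0,1\}$ with $P(\omega_k=1)=1/(1+\Lambda)$. Define a product set $\Theta_\omega$ as follows. Its factor in block $k\in(K,2K]$ is $T_k$ if $\omega_k=1$. Its factor in block $2K+1$ is a centred cube with minimax risk $N$, which exists because $m_{2K+1}>N$. All other factors are $\{0\}$. This set is compact, convex and block-symmetric, and
$$N\le R_*(\Theta_\omega)\le N+CK^{1+3\gamma/2}\le CN.$$

Given $\omega$, draw the blocks independently, using $\Pi_k$ where $\omega_k=1$ and a least favourable prior on the cube. The blocks are also independent unconditionally, so their Bayes risks add. By (4), every estimator has average risk at least
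$$N+\frac1{1+\Lambda}\sum_{K<k\le2K}\Big\{R_*(T_k)+\tfrac12\sqrt{\log m_k}\Big\}\ge ER_*(\Theta_\omega)+cK^{1+\gamma/2}.$$
Hence on some $\Theta_\omega$ its maximum risk exceeds the minimax risk by $cK^{1+\gamma/2}$. Divide by $R_*(\Theta_\omega)\le CN$. ∎

**Remark:** For a list of $J\le e^N$ of the sets in (2), Lemma 1 gives the ratio $1+C\sqrt{(\log J)/N}$. Theorem 1 therefore cannot be proved with polynomially many sets.

## 4 Attaining the exponent

**Theorem 2** *Assume (1) and let $\epsilon$ be sufficiently small. For every block-symmetric $\Theta$,*
$$\sup_{\theta\in\Theta}R(\theta,\tilde\theta_\epsilon)\le(1+C\epsilon)R_*(\Theta)+\epsilon^{-1/2-1/\gamma}\log^C(1/\epsilon).\tag{7}$$
*Consequently $\kappa(N)\le1+N^{-2\gamma/(2+3\gamma)}(\log N)^C$ for all large $N$.*

The proof rests on two bounds for a single block.

**Proposition 1** *For all $m$ and $\theta\in\mathbb R^m$,*
$$R(\theta,\hat\theta^D)\le(1+C\epsilon)r(\theta)+C\epsilon^{-3/2}H^{5/2}.$$

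**Proposition 2** *If $L>L_0$ and $r(\theta)\le e^\ell$, then*
$$R(\theta,\hat\theta^S)\le(1+C\epsilon)r(\theta)+\begin{cases}C\ell^{16}(L^{1/2}+\epsilon^{-1}L^{-1/2})&\text{if }\ell^2>\epsilon L,\\ CL^{-2/\gamma}&\text{if }\ell^2\le\epsilon L.\end{cases}$$

*Proof of Theorem 2:* There are at most $CL_0^{1/\gamma}$ blocks with $L\le L_0$. By Proposition 1 their remainders total at most $\epsilon^{-3/2}\log^C(1/\epsilon)$, which suffices because $\gamma\le1$.

Consider a block with $L>L_0$. In Step 3 the penalty from Lemma 1 is at most $8\ell/\epsilon$ for $\hat\theta^D$ and $CL^{-2/\gamma}$ for $\hat\theta^S$. If $r(\theta')>e^\ell\ge(L/\epsilon)^4$, then the first penalty and the remainder in Proposition 1 are both at most $C\epsilon r(\theta')$. Otherwise Proposition 2 applies at $\theta'$. In either case the risk on the block obeys the bound of Proposition 2, with a larger $C$.

The terms $L^{-2/\gamma}$ are summable over blocks by (1). The condition $\ell^2>\epsilon L$ forces $L\le L_1=C\epsilon^{-1}\log^2(1/\epsilon)$, and such blocks contribute at most
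$$C\log^{16}(1/\epsilon)\,\big(L_1^{1/\gamma+1/2}+\epsilon^{-1}L_1^{1/\gamma-1/2}\big).$$
Now (7) follows from (3). For the last assertion take $\epsilon=N^{-2\gamma/(2+3\gamma)}$. ∎

**Remark:** By Theorem 1 the power of $\epsilon$ in the remainder of (7) cannot be improved. For wavelet levels and noise variance $1/n$, the factor 1.25 can thus be replaced by $1+\epsilon$ on all block-symmetric sets, and the least additive price for doing so is $n^{-1}\epsilon^{-3/2}$ up to logarithms.

*Proof of Proposition 1:* We use the minimax Bayes method of Donoho and Johnstone (1994), with score and entropy bounds of the kind in Ghosal and van der Vaart (2001) and Jiang and Zhang (2009).

*The cut-off.* On $[-3A,3A]$ we have $f\ge A^{-3}/3$. Since $-\psi_G$ is the posterior mean of the noise, Jensen's inequality gives $e^{\psi_G^2/2}\le2m/f$. Hence $|\psi_G|\le\Psi=C\sqrt H$ on that interval, and $Q(v,\delta_G)\le CH$ for every $v$. We claim that
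$$Q(v,\delta_G)\le(1+C\epsilon)\,\bar Q(|v|\wedge3A,d_G)+1/m.\tag{8}$$
For $|v|\le A/2$ this follows from $(\delta_G-v)^2\le(d_G-v)^2+z^21\{|z|>A/2\}$, where the rules are evaluated at $v+z$.

For $|v|>A/2$ put $b=\chi(v)$, $\Delta=\chi(v+z)-b$, $h=\pi/(2A)$ and $\psi=\psi_G(v+z)1\{|v+z|\le3A\}$. Taylor's formula for $\cos^2$ gives $|\Delta|\le2\sqrt{b(1-b)}\,h|z|+h^2z^2$. Therefore
$$\begin{aligned}(z+(b+\Delta)\psi)^2&\le b(z+\psi)^2+(1-b)z^2-b(1-b)\psi^2+2|\Delta\psi|(|z|+\Psi)\\&\le b(z+\psi)^2+(1-b)z^2+6h^2z^2(|z|+\Psi)^2.\end{aligned}$$
The last term has mean at most $C\epsilon$. If $b>0$, then $|v|<2A$ and $E(z+\psi)^2\le Q(v,d_G)+1/m$. Since $\bar Q(|v|\wedge3A,d_G)\ge\rho(A/2)\ge1-C\epsilon$, (8) follows.

*The choice of $G$.* Order the coordinates so that $|\theta_1|\ge\dots\ge|\theta_m|$, and put $a_i=|\theta_i|\wedge3A$. Let $q=\lceil1/\epsilon\rceil$ and $i_0=q\lceil40H\rceil$. Let $P$ be the set of $i\le m$ that are at most $i_0$ or are multiples of $q$. Let $\mathcal G$ consist of the sums $\sum_iG_i$, where $G_i$ is a unit mass at zero for $i\in P$ and any probability measure on $[-a_i,a_i]$ otherwise.

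Draw $m$ independent means from $G/m$, with $G\in\mathcal G$. The number exceeding $a_i$ in absolute value is binomial with mean at most $i-k_i$, where $k_i=|P\cap[1,i]|$. For $i\le i_0$ this number is zero. For $i>i_0$ we have $k_i^2\ge i_0\lfloor i/q\rfloor\ge20Hi$, so by Chernoff's bound it reaches $i$ with probability at most $e^{-k_i^2/(2i)}\le e^{-10H}$. The sample thus lies in $S(a)$ except with probability $me^{-10H}$.

A minimax estimator for $S(a)$ may be taken with values in $[-3A,3A]^m$. Comparing with it gives
$$\min_\delta\int Q(v,\delta)\,dG(v)\le r(\theta)+36A^2m^2e^{-10H}\le r(\theta)+1.$$
Adding $\mu$ to $G$ raises this minimum by at most $36A^2\cdot6A^{-2}$.

Now choose $G$ in the compact convex set $\mathcal G$ to maximize the Bayes risk of $G+\mu$. Then $(d_G,G)$ is a saddle point, so
$$\sum_{i\notin P}\bar Q(a_i,d_G)\le r(\theta)+C.$$
The numbers $b_i=\bar Q(|\theta_i|,\delta_G)$ are nonincreasing and at most $CH$. Hence $\sum_{i\in P}b_i\le Ci_0H+\epsilon\sum_ib_i$. Together with (8) this gives
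$$\sum_iQ(\theta_i,\delta_G)\le(1+C\epsilon)r(\theta)+CH^2/\epsilon.$$

*The finite subfamily.* Fourier inversion gives $\|\phi^{(j)}\|_\infty\le\sqrt{j!}$, so $|f^{(j)}|\le2m\sqrt{j!}$. For any fixed $C'$, the functions $f$ and $f'$ are therefore determined within $e^{-C'H}$ on a unit interval by $O(H)$ Taylor coefficients, each given to accuracy $e^{-O(H)}$. Only $[-2A,2A]$ matters, and $f\ge A^{-3}/3$ there. So the subfamily in Step 1 has at most $\exp(CAH^2)$ members. Replacing $\delta_G$ by the nearest member changes the total risk by at most $C\sqrt H$, and Lemma 1 adds $C\epsilon^{-1}AH^2=C\epsilon^{-3/2}H^{5/2}$. ∎

## 5 Sparse blocks

This section proves Proposition 2. For small $\epsilon$ and $L>L_0$, the number $\ell$ is large and
$$L\ge\ell^{13},\qquad e^\ell\ge L^4,\qquad t-t_0\le C\ell/\sqrt L\le d^{-2},\qquad mE[z^2;|z|>t]\le Cte^{-\ell}.$$
We begin with some elementary facts about rules $\delta=x+\psi$ in $\mathcal D$, a class that contains hard thresholding at $t$. Throughout, $v\ge0$.

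Expanding the square gives $Q(v,\delta)=1+\int_0^\infty(\psi^2f_v-2\psi f_v')$. The rules agree on $[0,\infty)\setminus\mathcal I$, so
$$Q(v,\delta)=Q_0(v)+\int_{\mathcal I}(\psi^2f_v-2\psi f_v'),\tag{9}$$
with $Q_0$ independent of $\delta$. Both $\psi^2$ and $2|\psi|$ are bounded by the function $w$ equal to $t^2$ on $(t_0,t]$ and to $\ell^2$ on $(t,t+\ell]$. The first interval is so short that
$$\int_{\mathcal I}w\le C\ell\sqrt L.\tag{10}$$
Since $(1+x^2)\phi(x)^2\le C\bar\Phi(x+1)$ for all real $x$,
$$f_v(x)^2+f_v'(x)^2\le C\bar\Phi(t-v),\qquad x\ge t_0.\tag{11}$$

The loss is at most $v^2+z^2$ when $v+z\le t$, and at most $2z^2+2\ell^2$ otherwise. Also $v^2\Phi(t-v)$ decreases for $v\ge t$. Thus
$$Q(v,\delta)\le u^2\Phi(t-u)+3\ell^2,\qquad u=v\wedge t.\tag{12}$$
For $v\le t/2$, use $|f_v(x)-f_0(x)|\le v^2\sup_{|h|\le v}|\phi''(x+h)|$, together with $(t_0-t/2)^2/2\sim L/4$ and $E\delta(v+z)\ge0$. These give
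$$\int_{t_0}^\infty x^2|f_v-f_0|\le m^{-1/5}v^2,\qquad Q(v,\delta)\le Q(0,\delta)+(1+m^{-1/5})v^2.\tag{13}$$

Put
$$B(\theta)=\min_{\delta\in\mathcal D}\sum_iQ(\theta_i,\delta),\qquad D(\theta)=1+\sum_i\bar\Phi(t-|\theta_i|).$$
The next two lemmas compare $B$ with the risk of $\hat\theta^S$ and with $r$. In both the error is governed by $D$, which counts the coordinates expected to cross the threshold.

**Lemma 3** *If $\ell^2>\epsilon L$ and $r(\theta)\le e^\ell$, then $R(\theta,\hat\theta^S)\le B(\theta)+C\ell^5\sqrt{LD(\theta)}$.*

*Proof:* For polynomials $P$ of degree at most $d$ we have $\int K_\nu(x,u)P(u)\,du=P^{(\nu)}(x)$. The Markov and Chebyshev inequalities for polynomials give $|\varphi_j^{(\nu)}|\le Cd^{2\nu+1/2}$ on $[-d^{-2},1]$. Hence $|K_\nu|\le C\ell^4$.

Let $F=\sum_{i\in J_2}f_{\theta_i}$ and $g=\sum_i(f_{\theta_i}-f_0)$. For $x\in\mathcal I$, the difference $\hat F_\nu(x)-F^{(\nu)}(x)$ is a constant plus a sum of independent terms, one for each index. Its mean is
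$$\tfrac12\Big\{\int K_\nu(x,u)g(u)\,du-g^{(\nu)}(x)\Big\}.$$
By (3),
$$|g^{(j)}|\le4\sqrt{(j+2)!}\sum_i(\theta_i^2\wedge1)\le Ce^\ell\sqrt{(j+2)!}.$$
Expanding $g$ about $x$ to degree $d$ bounds the absolute value of the mean by $C\ell^4e^\ell2^{d+1}\sqrt{(d+3)!}/(d+1)!\le1$. The kernel vanishes unless $|y_i|>t$, so (11) bounds the variance by $C\ell^8D(\theta)$.

Condition on the split and on the data in $J_1$. By (9), the risk on $J_2$ of the selected rule exceeds that of any fixed rule in $\mathcal D$ by at most
$$2\int_{\mathcal I}w\,(|\hat F_0-F|+|\hat F_1-F'|).$$
Take expectations, apply (10), and add the bound for the other half. ∎

The next lemma bounds the Bayes risk of a random signed permutation. Comparisons between permutation invariant and separable oracles are studied by Greenshtein and Ritov (2009) and Liang and Han (2025). We need one for sparse vectors with entries almost as large as $\sqrt{2\log m}$.

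**Lemma 4** *Let $a\in[0,t_0]^m$ with $\|a\|^2\le e^{2\ell}$, and put $p_j=P(|a_j+z|>t_0)$. Then*
$$r(a)\ge\sum_ja_j^2(1-p_j)-e^{-\ell},\tag{14}$$
$$r(a)\ge B(a)-C\ell\sqrt{LD(a)}.\tag{15}$$

*Proof:* Order the $a_j$ decreasingly, call them atoms, and note that $p_j\le2/3$. Let the mean $\eta$ be a uniformly random signed permutation of $a$. For a random vector $X$ put $\Gamma(X)=E\|E(X\mid y)\|^2$. Then $r(a)\ge\|a\|^2-\Gamma(\eta)$.

The functional $\sqrt\Gamma$ is a seminorm, and revealing more information can only increase it. If $\|X\|\le\|a\|$, then $\Gamma(X)$ is the supremum of $E\{2\langle g(y),X\rangle-\|g(y)\|^2\}$ over functions with $\|g\|\le\|a\|$. It therefore changes by at most $4\|a\|^2$ times any change in the law of $(X,y)$, measured in total variation.

*Removing small atoms.* Let $s=\lceil e^{12\ell}\rceil\le m/2$, so that $\sum_{j>s}a_j^4\le\|a\|^4/s\le e^{-8\ell}$. Given its position, atom $j$ has posterior mean $a_j\tanh(a_jy_i)$. Hence the part of $\eta$ made of atoms $j>s$ has $\Gamma\le2\sum_{j>s}a_j^4$. The chi-square divergence of the observation of such an atom from $N(0,1)$ is $\cosh(a_j^2)-1\le a_j^4$. So deleting these atoms changes the joint law of $y$ and the other atoms by at most $e^{-4\ell}$. We may therefore compute $\Gamma(\eta)$ with only the first $s$ atoms, at a cost of $Ce^{-2\ell}$.

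*Removing hidden atoms.* Call an atom visible if its observation exceeds $t_0$ in absolute value, and hidden otherwise. Let $X$ be the part of $\eta$ made of visible atoms. Condition on atom $j$ being hidden, on its sign, and on the positions, signs and observations of the other atoms. Its position $I$ is then uniform among $M\ge m/2$ coordinates, the rest of which are pure noise. Its observation has density $\lambda\phi$, where
$$\lambda\le3e^{t_0^2/2}\le bM,\qquad b=6e^{-32\ell}.$$
The likelihood ratio of these $M$ observations against pure noise is $M^{-1}\sum_i\lambda(y_i)$. Its variance under pure noise is at most $b$, and
$$E\sum_iP(I=i\mid y)^2=E_0\frac{\sum_i\lambda(y_i)^2}{M\sum_i\lambda(y_i)}\le b.$$
The last bound gives $\sqrt{\Gamma(\eta)}\le\sqrt{\Gamma(X)}+\|a\|\sqrt{sb}$. The variance bound shows that replacing the hidden atoms one at a time by pure noise changes the law of $(X,y)$ by at most $s\sqrt b\le Ce^{-4\ell}$. Consequently
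$$r(a)\ge\|a\|^2-\Gamma^*-e^{-\ell},\tag{16}$$
where $\Gamma^*$ is $\Gamma(X)$ in the following model. Each atom $j\le s$ is present independently with probability $p_j$. Present atoms have random signs, uniformly random distinct positions, and observations conditioned to be visible. All other coordinates are pure noise. Since $\Gamma^*\le E\|X\|^2\le\sum_ja_j^2p_j$, this proves (14).

*Revealing the other coordinates.* To estimate $X_1$ in this model, reveal the set $V$ of atoms present at the other coordinates. Given $V$, the other observations are independent of $(X_1,y_1)$. Let $P_*$ be the law of a set that contains each $j$ independently with probability $p_j$, and put $\xi_j=1\{j\notin V\}/(1-p_j)$.

At $x>t_0$, the joint density of $V$, of $|y_1|$ and of the event that coordinate 1 holds atom $j$ is $P_*(V)\xi_jf_{a_j}(x)/m$. For an empty coordinate it is $P_*(V)(m-|V|)f_0(x)/m$. Since $|V|\le s$, summing over the coordinates gives
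$$\Gamma^*\le E_*\int_{t_0}^\infty\frac{h_\xi^2}{F_\xi},\tag{17}$$
where
$$F_\xi=(m-s)f_0+\sum_{j\le s}\xi_jf_{a_j},\qquad h_\xi(x)=\sum_{j\le s}\xi_ja_j\{\phi(x-a_j)-\phi(x+a_j)\}.$$
Under $P_*$ the $\xi_j$ are independent, have mean one, and lie in $[0,3]$.

*Comparison with $\mathcal D$.* For $\delta\in\mathcal D$ define
$$\begin{aligned}Q_\xi(\delta)&=(m-s)Q(0,\delta)+\sum_{j\le s}\xi_jQ(a_j,\delta)\\&=\sum_{j\le s}\xi_ja_j^2-\int_{t_0}^\infty\frac{h_\xi^2}{F_\xi}+\int_{t_0}^\infty\Big(\delta-\frac{h_\xi}{F_\xi}\Big)^2F_\xi.\end{aligned}$$
The ratio $h_\xi/F_\xi\in[0,t_0]$ is the posterior mean for the symmetric measure with these weights. Take the rule in $\mathcal D$ that is pointwise nearest to it. The two agree on $(t_0,t]$. For $x>t$ they differ by at most the posterior mean of $z1\{z>\ell\}$, where $z$ is the noise. By Jensen's inequality the last integral is then at most
$$mE[z^2;|z|>t]+3sE[z^2;|z|>\ell]\le1.$$
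Combining this with (16) and (17),
$$r(a)\ge\sum_{j>s}a_j^2+E_*\min_{\mathcal D}Q_\xi-2.$$

Let $Q_{\mathbf 1},F_{\mathbf 1}$ correspond to $\xi_j\equiv1$. In (9) the terms free of $\delta$ have the same mean for $Q_\xi$ as for $Q_{\mathbf 1}$. So (10), (11) and independence give
$$E_*\min_{\mathcal D}Q_\xi\ge\min_{\mathcal D}Q_{\mathbf 1}-E_*\int_{\mathcal I}w\,(|F_\xi-F_{\mathbf 1}|+|F_\xi'-F_{\mathbf 1}'|)\ge\min_{\mathcal D}Q_{\mathbf 1}-C\ell\sqrt{LD(a)}.$$
Finally $\min_{\mathcal D}Q_{\mathbf 1}+\sum_{j>s}a_j^2\ge B(a)-1$ by (13). This proves (15). ∎

*Proof of Proposition 2:* By (3), any $a\in S(\theta)\cap[0,t_0]^m$ has $\|a\|^2\le Ct^2e^\ell\le e^{2\ell}$. So Lemma 4 applies to it, and $r(a)\le r(\theta)$.

Suppose first that $\ell^2>\epsilon L$. Put $p=\ell^6/\sqrt L\le\ell^{-1/2}$, and call $\theta_i$ large if $\bar\Phi(t-|\theta_i|)\ge p$. Let $k$ be the number of large coordinates. Set $a_i=t-\ell$ for these, and $a_i=|\theta_i|$ for the others. Since $\bar\Phi(\ell)<p<\bar\Phi(1)$, we have $a\in S(\theta)\cap[0,t_0]^m$.

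Lowering a large coordinate makes it harder to estimate. Indeed, for such a coordinate and every $\delta\in\mathcal D$, (12) gives $Q(\theta_i,\delta)\le t^2(1-p)+3\ell^2$, while
$$Q(a_i,\delta)\ge a_i^2P(|a_i+z|\le t_0)\ge t^2-2t\ell.$$
Hence $B(\theta)\le B(a)-k\ell^6\sqrt L$. Also $\sqrt{D(\theta)}\le\sqrt{D(a)}+k$. The gain in $B$ exceeds the contribution of the large coordinates to the error in Lemma 3, so (15) yields
$$R(\theta,\hat\theta^S)\le r(\theta)+C\ell^5\sqrt{LD(a)}.$$
By (13), coordinates with $a_i\le t/2$ contribute at most 1 to $D(a)$ in total. There are at most $4\|a\|^2/t^2$ others, each contributing at most $p$. By (14), $\|a\|^2\le3r(\theta)+1$. Thus $D(a)\le C+C\ell^6L^{-3/2}r(\theta)$, and
$$R(\theta,\hat\theta^S)\le r(\theta)+C\ell^5L^{1/2}+C\ell^8L^{-1/4}\sqrt{r(\theta)}.$$
The last term is at most $\epsilon r(\theta)+C\ell^{16}\epsilon^{-1}L^{-1/2}$, as required.

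Now suppose that $\ell^2\le\epsilon L$, and let $\delta$ be hard thresholding at $t$. If $|\theta_i|\le t/2$, take $a_i=|\theta_i|$, so that $p_i\le m^{-1/5}$. Otherwise take $a_i=u_i-(t-t_0)$ with $u_i=|\theta_i|\wedge t$. In the latter case
$$u_i^2\Phi(t-u_i)\le a_i^2(1-p_i)+C\ell,\qquad a_i^2(1-p_i)\ge cL.$$
Therefore (12) and (13) give
$$\sum_iQ(\theta_i,\delta)\le Cte^{-\ell}+(1+C\ell^2/L)\sum_ia_i^2(1-p_i).$$
Apply (14) and note that $te^{-\ell}\le CL^{-2/\gamma}$. ∎

## 6 Other block sizes

The exponent in Theorems 1 and 2 tends to zero with $\gamma$. For blocks of polynomial size the ratio no longer tends to one, and its limit can be found exactly.

**Theorem 3** *If $\log m_k/\log k\to\beta\in(0,\infty)$, then $\lim_{N\to\infty}\kappa(N)=1+1/\beta$.*

*Proof:* The minimax risk over vectors in $\mathbb R^M$ with at most one nonzero coordinate is $(2+o(1))\log M$ (Zhang (2012)). Let $\Theta_k$ be this set in block $k$, with zeros elsewhere. For $K<k\le2K$ each $\Theta_k$ has minimax risk $(2\beta+o(1))\log K$, while their union has minimax risk $(2\beta+2+o(1))\log K$. Letting $K\to\infty$ gives $\kappa(N)\ge1+1/\beta$ for every $N$.

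For the converse fix $b>1/\beta$ and a small $\epsilon$, and define $\ell$ with $\gamma=1$. On each large block use Lemma 1 to combine $\hat\theta^D$, with weight $m^{-b}$, and hard thresholding at $\tau=\sqrt{2(1+b)L}$. Below, $o(1)$ refers to $m\to\infty$. If $r(\theta')>e^\ell$, Proposition 1 bounds the risk by $(1+C\epsilon)r(\theta)$.

Next consider any vector $\theta$ with $r(\theta)\le e^\ell$. As in (12) and (13), the threshold estimator has risk at most
$$C\tau m^{-b}+(1+b+o(1))Z,\qquad Z=\sum_i(\theta_i^2\wedge2L).$$
If $Z\ge\epsilon$, then (14) with $a_i=|\theta_i|\wedge(t_0-\ell)$ gives $r(\theta)\ge(1-o(1))Z$. If $Z<\epsilon$, the prior that puts independent random signs on $\theta$ gives $r(\theta)\ge\sum_i(\theta_i^2-2\theta_i^4)\ge(1-2\epsilon)Z$.

Applying these bounds at $\theta'$, we find that every large block has risk at most
$$(1+C\epsilon)(1+b)r(\theta)+C(\tau+\epsilon^{-1})m^{-b}.$$
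The remainders are summable because $b\beta>1$. Use $y$ itself on the finitely many other blocks. By (3), $\limsup\kappa(N)\le(1+C\epsilon)(1+b)$. Let $\epsilon\downarrow0$ and $b\downarrow1/\beta$. ∎
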